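\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\av}{\mathrm{av}}
\newcommand{\re}{\mathrm{re}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{\bf dHPR-P: A Polished Distributed Halpern Peaceman--Rachford Method with Optimal Communication Complexity for the Centralized Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many communication rounds are needed to make the proximal residual of a non-smooth distributed convex problem small. The distributed Halpern Peaceman--Rachford (dHPR) method has an $O(1/k)$ rate for the Karush--Kuhn--Tucker residual of a lifted problem, but it is stopped by the residual of the original, centralized problem. We show that the rate does not transfer. The centralized residual of dHPR is $\Theta(k^{-2/3})$ on a two-dimensional group LASSO problem, and its worst-case exponent is $1/2$. We then append a polishing phase that shrinks the step size and the multipliers by the same factor. The resulting method, dHPR-P, reaches centralized residual $\epsilon$ in $O(\sqrt\chi\,(G/\epsilon)\log(R/\epsilon))$ rounds, where $\chi$ is the condition number of the network, $G$ a Lipschitz bound, and $R$ the initial distance to a solution. A lower bound for span methods on path graphs matches this complexity, including the logarithm.
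\end{abstract}

\section{Introduction}

This paper studies the cost of computing a nearly stationary point of the distributed optimization problem (DOP)
\begin{equation}\label{eq:dop}
\min_{x\in\R^p}\quad F(x):=\sum_{i=1}^N f_i(A_ix)+r_i(x).
\end{equation}
There are $N\ge2$ agents, and only agent $i$ knows the matrix $A_i\in\R^{m_i\times p}$ and the convex, possibly non-smooth functions $f_i$ and $r_i$. We measure stationarity by the \emph{centralized residual}
\[
\rho_\tau(x):=\tau^{-1}\|x-\prox_{\tau F}(x)\|,\qquad\tau>0,
\]
which is the gradient norm of the Moreau envelope of $F$. It does not depend on how $F$ is divided among the agents.

Decentralized proximal methods, such as PG-EXTRA~\cite{pgextra} and NIDS~\cite{nids}, work on a lifted problem with one copy of $x$ per agent. Building on the Halpern acceleration of preconditioned ADMM~\cite{lieder,sun}, Feng, Sun, Yuan and Zhang~\cite{dhpr} proposed the distributed Halpern Peaceman--Rachford (dHPR) method and proved an $O(1/k)$ rate for the Karush--Kuhn--Tucker (KKT) residual of the lifted problem. For linear programming, this type of acceleration is minimax optimal in the KKT residual within the linearized-ADMM oracle model~\cite{chen}. The experiments in~\cite{dhpr}, however, are stopped by a relative form of the centralized residual, which the theory does not cover. This raises a question: \emph{does the $O(1/k)$ rate hold for the centralized residual, and if not, what is the best possible rate?}

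Existing results give partial information. The methods of~\cite{scaman,lan} reduce the objective error to $O(1/k)$ in $k$ rounds. Since $\rho_1^2\le F-\min F$, this yields $\rho_1\le\epsilon$ in $O(\epsilon^{-2})$ rounds. The closest work on $\rho_\tau$ for convex functions that we know of is by Davis and Drusvyatskiy~\cite{dd}. They adapted the recursive regularization of Allen-Zhu~\cite{az} to obtain $O(\epsilon^{-2}\log^3\epsilon^{-1})$ stochastic subgradient calls on one machine. That scheme has logarithmically many stages whose errors add up, so each stage must be solved beyond the target accuracy. A tight bound has to avoid this accumulation. In nonconvex--concave minimax optimization, Pan, Zheng and Li~\cite{pan} recently separated stationarity of the primal function from primal--dual stationarity, with complexities $\Theta(\epsilon^{-3})$ and $\Theta(\epsilon^{-5/2})$. For the convex problem~\eqref{eq:dop}, we find that the corresponding gap is one logarithm (Table~\ref{tab}).

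\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Algorithm}&\textbf{Communication rounds}&\textbf{Metric}\\
\midrule
dHPR~\cite{dhpr}&$O(\epsilon^{-1})$&Lifted KKT residual\\
\cite{scaman,lan}, via the objective error&$O(\epsilon^{-2})$&Centralized residual\\
dHPR (Theorem~\ref{thm:dhpr})&$O(\epsilon^{-2})$, exponent sharp&Centralized residual\\
\textbf{dHPR-P (Theorem~\ref{thm:main})}&$O(\epsilon^{-1}\log\epsilon^{-1})$&Centralized residual\\
\textbf{Any span method (Theorem~\ref{thm:lower})}&$\Omega(\epsilon^{-1}\log\epsilon^{-1})$&Centralized residual\\
\bottomrule
\end{tabular}
\caption{Rounds needed to reach accuracy $\epsilon$, with the other parameters fixed.}\label{tab}
\end{table}

Our answer has three parts.
\begin{enumerate}
\item \textbf{A polishing phase without error accumulation.} After running dHPR, we repeat its basic step while shrinking the step size and the multipliers geometrically. A monotone quantity shows that the stationarity error stays of order $\epsilon$ forever, while the consensus error vanishes linearly. This gives $\rho_1\le\epsilon$ in $O(\sqrt\chi\,(G/\epsilon)\log(R/\epsilon))$ rounds.
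\item \textbf{The sharp exponent of dHPR.} Without polishing, the centralized residual is $O(k^{-1/2})$, and every exponent in $(1/2,2/3]$ is the exact rate on a fixed problem with two agents and two variables.
\item \textbf{A matching lower bound.} No span method improves on the first bound by more than a constant factor on path graphs. In particular, no restart or step-size rule gives a uniform $O(1/k)$ rate.
\end{enumerate}

Section~\ref{sec:prob} sets up the model. Section~\ref{sec:method} presents the method and its guarantees, Section~\ref{sec:hard} gives the hard instances, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\vspace{1em}
\noindent\textbf{Notations.} Unmarked norms are Euclidean, and $\|x\|_M^2:=\ip{x}{Mx}$ for $M\succeq0$. We write $\ran M$ for the range of $M$, $\bs1$ for the all-one vector, $f^*$ for the conjugate of $f$, and $\prox_f(x)$ for the minimizer of $f+\frac12\|\cdot-x\|^2$. A stacked vector $\bs x\in\R^{Np}$ has blocks $x_1,\dots,x_N$ and average $x_\av:=\frac1N\sum_ix_i$.

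\section{Problem Formulation}\label{sec:prob}

This section describes the network, the lifted optimality system, and the residuals.

\subsection{The Communication Graph}

In one round, each agent exchanges vectors with its neighbors in an undirected graph.

\begin{assumption}\label{ass:graph}
The graph is connected. The matrix $W\in\R^{N\times N}$ is symmetric and doubly stochastic, and for $i\ne j$ we have $W_{ij}>0$ exactly when $i$ and $j$ are neighbors.
\end{assumption}

Let $\lambda_U$ be the largest eigenvalue of $I-W$, and let $\chi\ge1$ be its ratio to the smallest positive eigenvalue. Put $\bs U:=\sqrt{I-W}\otimes I_p$. Then $\ran\bs U$ consists of the stacked vectors whose blocks sum to zero.

\subsection{Reformulation of DOPs and Their Residuals}

Fix $\lambda_A^i>0$ with $\lambda_A^i\ge\|A_i\|^2$. Assumptions~\ref{ass:graph} and~\ref{ass:fin} are in force throughout. Assumption~\ref{ass:lip} is used only where stated.

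\begin{assumption}\label{ass:fin}
All $f_i$ and $r_i$ are real-valued and convex, and $F$ has a minimizer $x^*$.
\end{assumption}

\begin{assumption}\label{ass:lip}
Each $r_i$ is $L_i^r$-Lipschitz, each $f_i$ is $L_i^f$-Lipschitz, and $G,R>0$ satisfy
\[
\Big(N\sum_i(L_i^r)^2\Big)^{1/2}+\Big(N\sum_i\lambda_A^i(L_i^f)^2\Big)^{1/2}\le G,\qquad\|x^*\|\le R.
\]
\end{assumption}

Let $\bs A$ and $\Lambda$ be block diagonal with blocks $A_i$ and $\lambda_A^iI_{m_i}$. Let $f$ and $r$ be the block-separable sums of the $f_i$ and of the $r_i$. We collect the multipliers in $\bs y=(\bs z,\bs w)$ and put $\bs B:=[\bs A^\top\ \ \bs U]$ and $\bs u:=(\bs x,\bs y)$. The lifted KKT operator
\[
\mc K(\bs u):=\big(\partial r(\bs x)+\bs B\bs y\big)\times\big(\partial f^*(\bs z)-\bs A\bs x\big)\times\{-\bs U\bs x\}
\]
is monotone, being the sum of a subdifferential and a skew linear map. For $\bs b=(\bs b_z,\bs b_w)$, the inclusion $(\bs a,\bs b)\in\mc K(\bs u)$ means
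\begin{equation}\label{eq:incl}
\bs v:=\bs a-\bs B\bs y\in\partial r(\bs x),\qquad\bs z\in\partial f(\bs A\bs x+\bs b_z),\qquad\bs b_w=-\bs U\bs x.
\end{equation}
In this case $\sum_ia_i=\sum_i(v_i+A_i^\top z_i)$. By the subdifferential sum and chain rules, $\mc K$ has a zero $\bs u^*=(\bs1\otimes x^*,\bs y^*)$ with $\bs w^*\in\ran\bs U$.

Suppose that $F_0:=\sum_if_i\circ A_i$ has an $L$-Lipschitz gradient. The stopping criterion of~\cite{dhpr} is
\[
\eta_\re:=\max\left\{\frac{\rho_\re(x_\av)}{1+\|x_\av\|+\|\nabla F_0(x_\av)\|},\ \frac{\|\bs U\bs x\|}{1+\|\bs x\|}\right\},\qquad\rho_\re(x):=\|x-x''\|,
\]
where $x'':=\prox_{\sum_ir_i}(x-\nabla F_0(x))$. For $x':=\prox_F(x)$, we have $x'=\prox_{\sum_ir_i}(x-\nabla F_0(x'))$ and $x''=\prox_F(x+\nabla F_0(x'')-\nabla F_0(x))$. Nonexpansiveness then gives the standard equivalence
\begin{equation}\label{eq:equiv}
(1+L)^{-1}\rho_1\le\rho_\re\le(1+L)\rho_1.
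\end{equation}

\section{dHPR-P: A Polished Distributed HPR Method}\label{sec:method}

We state the method, give its guarantees, and then explain how the agents carry it out.

\subsection{dHPR-P}

For $\sigma>0$ and $\theta\in(0,1]$, define the step $(\bar{\bs x},\bar{\bs y})=\mc P_{\sigma,\theta}(\bs x,\bs y)$ by
\begin{equation}\label{eq:step}
\begin{aligned}
\bar{\bs x}&=\prox_{\sigma r}(\bs x-\sigma\bs B\bs y),&\qquad\tilde{\bs x}&=\bar{\bs x}+\theta(\bar{\bs x}-\bs x),\\
\bs w'&=\bs w+\frac{\bs U\tilde{\bs x}}{\sigma\lambda_U},&\bs\xi&=\bs A[\tilde{\bs x}-\sigma\bs U(\bs w'-\bs w)]+\sigma\Lambda\bs z,\\
\bar z_i&=\frac{\xi_i-\prox_{\sigma\lambda_A^if_i}(\xi_i)}{\sigma\lambda_A^i},&\bar{\bs w}&=\bs w'+\frac{\bs U\bs A^\top(\bs z-\bar{\bs z})}{\lambda_U}.
\end{aligned}
\end{equation}
For $\theta=1$ this is the symmetric Gauss--Seidel sweep of~\cite[Alg.~3]{dhpr}. Phase~I of Algorithm~\ref{alg} is therefore dHPR, started from zero.

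\begin{algorithm}[ht]
\caption{dHPR-P: dHPR followed by polishing}\label{alg}
\begin{algorithmic}[1]
\Require $\sigma>0$ and an integer $n\ge2$. Set $q=1-1/n$ and $\bs u^0=\bs0$.
\For{$k=1,\dots,n$}\Comment{Phase I: dHPR}
\State $\bar{\bs u}^k=\mc P_{\sigma,1}(\bs u^{k-1})$,\qquad $\bs u^k=\frac{k}{k+1}(2\bar{\bs u}^k-\bs u^{k-1})$
\EndFor
\State $(\bs x^{[0]},\bs y^{[0]})=\bar{\bs u}^n$
\For{$j=1,2,\dots$}\Comment{Phase II: polishing}
\State $(\bs x^{[j]},\bs y^{[j]})=\mc P_{\sigma q^j,\,q}(\bs x^{[j-1]},\,q\bs y^{[j-1]})$
\EndFor
\end{algorithmic}
\end{algorithm}

The metric of the sweep is
\[
Q:=\begin{bmatrix}\Lambda+\bs A\bs U^2\bs A^\top/\lambda_U&\bs A\bs U\\\bs U\bs A^\top&\lambda_UI\end{bmatrix},\qquad
\|\bs y\|_Q^2=\|\bs z\|_\Lambda^2+\lambda_U\Big\|\bs w+\frac{\bs U\bs A^\top\bs z}{\lambda_U}\Big\|^2.
\]
Thus $Q\succ0$. The matrix $T:=Q-\bs B^\top\bs B$ is block diagonal, and $T\succeq0$ because $\Lambda\succeq\bs A\bs A^\top$ and $\lambda_UI\succeq\bs U^2$. With each step~\eqref{eq:step} we associate
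\begin{equation}\label{eq:res}
\bs d:=\frac{\bs x-\bar{\bs x}}{\sigma},\qquad\bs e:=\bs y-\bar{\bs y},\qquad\bs a:=\bs d-\bs B\bs e,\qquad\bs c:=Q\bs e-\theta\bs B^\top\bs d.
\end{equation}
For $\theta=1$, the next proposition is the proximal point interpretation used in~\cite{sun,dhpr}.

\begin{proposition}\label{pro:step}
We have $(\bs a,\sigma\bs c)\in\mc K(\bar{\bs x},\bar{\bs y})$. The matrix $M_\theta:=\left[\begin{smallmatrix}\theta I&-\theta\bs B\\-\theta\bs B^\top&Q\end{smallmatrix}\right]$ is positive semidefinite, and $\delta:=\|(\bs d,\bs e)\|_{M_\theta}$ satisfies
\begin{equation}\label{eq:delta}
\delta^2=\theta\ip{\bs a}{\bs d}+\ip{\bs c}{\bs e}=\theta\|\bs a\|^2+\|\bs e\|_T^2+(1-\theta)\|\bs B\bs e\|^2.
\end{equation}
Moreover, $\|\bs a\|\le\delta/\sqrt\theta$ and $\|\bs c\|_{Q^{-1}}\le\delta$.
\end{proposition}

\begin{remark}[Related techniques]
The ingredients of Phase~II have precedents. Geometrically varying parameters appear in homotopy smoothing under an error bound~\cite{xu}, and in plug-and-play ADMM, where they force the iterates to converge~\cite{chan}. Damped multipliers are used in~\cite{hh}. Setting the extrapolation weight equal to the ratio of successive step sizes comes from~\cite{cp}. The name follows the feasibility polishing of PDLP~\cite{pdlp}, which uses a different mechanism. What we add is that one common factor $q$ yields the monotone quantity below, which controls stationarity without any error bound.
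\end{remark}

\subsection{Convergence Analysis}

Let $\bs d_j,\bs e_j,\bs a_j,\bs c_j,\delta_j$ belong to the step that outputs $(\bs x^{[j]},\bs y^{[j]})$. For $j=0$, this is the last step of Phase~I.

\begin{proposition}\label{pro:energy}
The sequence $\Phi_j:=\delta_j^2+2(1-q)\ip{\bs c_j}{\bs y^{[j]}}$, $j\ge0$, is nonincreasing.
\end{proposition}

If the multipliers are bounded, it follows that $\delta_j\le\delta_0+O(1/n)$ for all $j$. The two parts $\bs a_j$ and $\sigma q^j\bs c_j$ of the KKT residual then behave differently: the first stays of order $1/n$, and the second tends to zero linearly. This leads to the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:graph}--\ref{ass:lip} hold and $0<\epsilon\le G$. Run Algorithm~\ref{alg} with
\begin{equation}\label{eq:par}
n=\left\lceil\frac{16\sqrt\chi\,G}{\epsilon}\right\rceil,\qquad\sigma=\frac{NR}{\sqrt{2\chi}\,G}.
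\end{equation}
Then, for all $j\ge0$ and all $\tau>0$,
\begin{equation}\label{eq:main}
\rho_\tau(x_\av^{[j]})\le\frac\epsilon2+\sqrt{\frac{2q^jR\epsilon}{\tau}},\qquad
\|\bs x^{[j]}-\bs1\otimes x_\av^{[j]}\|\le\frac{q^j\sqrt NR\epsilon}{G}.
\end{equation}
All local copies converge linearly to a common point $x^\infty$, with
\[
\|x_\av^{[j]}-x^\infty\|\le13q^jGR/\epsilon,\qquad\dist(0,\partial F(x^\infty))\le\epsilon/2.
\]
In particular, $\rho_\tau(x_\av^{[j]})\le\epsilon$ whenever $j\ge n\ln(8R/(\tau\epsilon))$. For $\tau\epsilon\le R$, the two phases together take
\[
O\Big(\sqrt\chi\,\frac G\epsilon\,\ln\frac{8R}{\tau\epsilon}\Big)
\]
steps, with an absolute implied constant.
\end{theorem}

Least-squares losses are not globally Lipschitz. The next theorem removes that requirement.

\begin{theorem}\label{thm:local}
Suppose that Assumptions~\ref{ass:graph}--\ref{ass:fin} hold and that every minimizer of $F$ has norm less than $R$. Let $L_i^r$ and $L_i^f$ bound the subgradients of $r_i$ and $f_i$ on the closed balls about zero of radii $13\sqrt NR$ and $13\sqrt{N\lambda_A^i}\,R$, respectively. Choose $G$ from these numbers as in Assumption~\ref{ass:lip}, and let
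\[
0<\epsilon\le G,\qquad\epsilon<\epsilon_0:=\frac{\min_{\|x\|=R}F(x)-F(x^*)}{2R}.
\]
With the parameters~\eqref{eq:par}, $\rho_\tau(x_\av^{[j]})\le\epsilon$ whenever $j\ge n\ln(8R/(\tau\epsilon))$. The consensus bound in~\eqref{eq:main} also holds.
\end{theorem}

By~\eqref{eq:equiv}, dHPR-P therefore reaches $\eta_\re\le\epsilon$ in $O(\epsilon^{-1}\log\epsilon^{-1})$ steps on the LASSO, group LASSO and $L_1$-regularized logistic regression models of~\cite{dhpr}.

\subsection{A Decentralized Implementation of dHPR-P}

As in~\cite{dhpr}, agent $i$ stores the $i$-th block of $\bs s=\bs U\bs w$ instead of $w_i$. Then $\bs B\bs y=\bs A^\top\bs z+\bs s$ and $\bs U(\bs w'-\bs w)=\bs s'-\bs s$. The two updates of $\bs w$ in~\eqref{eq:step} become
\[
s_i'=s_i+\frac{\tilde x_i-\sum_lW_{il}\tilde x_l}{\sigma\lambda_U},\qquad
\bar s_i=s_i'+\frac{g_i-\sum_lW_{il}g_l}{\lambda_U},\qquad g_i:=A_i^\top(z_i-\bar z_i).
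\]
A step of either phase costs two communication rounds, one proximal evaluation of each $f_i$ and $r_i$, and a constant number of products with $A_i$ and $A_i^\top$. The average need not be formed: $\rho_\tau$ is $\tau^{-1}$-Lipschitz, so~\eqref{eq:main} also bounds the residual of each local copy.

\section{Hard Instances}\label{sec:hard}

This section shows that dHPR alone is slower than dHPR-P in the worst case, and that the complexity of dHPR-P cannot be improved.

\subsection{Distributed LASSO and Group LASSO}

For $\alpha\in(1,2]$, consider the problem
\begin{equation}\label{eq:ex}
\min_{x\in\R^2}\quad\tfrac12\|x-h\|^2+\|x\|_\alpha+\|x\|_1,\qquad h:=(2,\tfrac12).
\end{equation}
It is shared by two agents with $W=\frac12\bs1\bs1^\top$, $A_i=I/\sqrt2$, $\lambda_A^i=\frac12$, $f_i=\frac12\|\cdot-h/\sqrt2\|^2$, $r_1=\|\cdot\|_\alpha$ and $r_2=\|\cdot\|_1$. For $\alpha=2$ it is a sparse group LASSO problem with one group.

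\begin{theorem}\label{thm:dhpr}
Run dHPR (Phase I) indefinitely, with any fixed $\sigma>0$.
\begin{enumerate}
\item[(a)] We always have $\rho_1(\bar x_\av^k)=O(k^{-1/2})$.
\item[(b)] If every $f_i$ has a Lipschitz gradient and every $r_i$ is a sum of functions of single coordinates, then $\rho_\re(\bar x_\av^k)=O(1/k)$.
\item[(c)] On problem~\eqref{eq:ex}, both $\rho_1(\bar x_\av^k)$ and $\eta_\re$ are $\Theta(k^{-\alpha/(\alpha+1)})$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

Thus the $O(1/k)$ rate transfers to the stopping criterion for LASSO and $L_1$-regularized logistic regression, but it fails for group LASSO. Letting $\alpha\downarrow1$ shows that the exponent in~(a) is sharp, even if the constant may depend on the instance. Part~(c) concerns the method analyzed in~\cite{dhpr}, which has no restarts. The experiments there also restart and adapt $\sigma$; such variants fall under the next theorem.

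\subsection{A Lower Bound on Communication}

We use the usual span model~\cite{as,scaman}, for problems with $f_i\equiv0$. In a \emph{span method}, agent $i$ holds a subspace $V_i\subseteq\R^p$, initially $\{0\}$. A local step adds to $V_i$ either $\prox_{\gamma r_i}(x)$ or the least-norm element of $\partial r_i(x)$, for some $x\in V_i$ and $\gamma>0$. Any finite number of local steps is free. A communication round adds to each $V_i$ the subspaces of its neighbors. The output is any vector of $\sum_iV_i$. Scalar coefficients may be chosen arbitrarily, so the model includes dHPR-P, and dHPR with any restart and $\sigma$ rule.

\begin{theorem}\label{thm:lower}
Consider the path on $N\ge2$ agents, with $I-W$ equal to one third of its Laplacian. Let $\tau>0$, $0<\epsilon\le G/32$ and $R\ge6\tau\epsilon$. There is an instance with $f_i\equiv0$, satisfying Assumption~\ref{ass:lip}, on which every span method needs at least
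\[
\frac{\sqrt\chi\,G}{128\,\epsilon}\,\ln\frac{R}{2\tau\epsilon}
\]
rounds to output a point with $\rho_\tau\le\epsilon$.
\end{theorem}

The proof splits a chain into odd and even links, as in~\cite{as,scaman}. We aggregate the links by Euclidean norms so that $F$ has a sharp minimum with slope at least $2\epsilon$. A small residual then forces the method to locate the minimizer, which costs the logarithm.

\section{Conclusion}\label{sec:concl}

The $O(1/k)$ KKT rate of dHPR does not carry over to the centralized residual. For span methods, the worst-case communication complexity of that residual is $\Theta(\sqrt\chi\,(G/\epsilon)\log(R/\epsilon))$, and dHPR followed by a polishing phase attains it. The results are theoretical, and we have not tested dHPR-P numerically. Its parameters depend on $G$, $R$ and $\chi$, and choosing them adaptively is left for future work.

\appendix
\section{Proof of Main Theorems}

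We first prove the two propositions and two lemmas. Note that every $\bs w$ generated by Algorithm~\ref{alg} lies in $\ran\bs U$.

\begin{proof}[Proof of Proposition~\ref{pro:step}]
The first update gives $\bs a-\bs B\bar{\bs y}=\bs d-\bs B\bs y\in\partial r(\bar{\bs x})$. The last update gives $\bs e_w+\bs U\bs A^\top\bs e_z/\lambda_U=\bs w-\bs w'$, and so
\[
Q\bs e=\big(\Lambda\bs e_z+\bs A\bs U(\bs w-\bs w'),\ \lambda_U(\bs w-\bs w')\big).
\]
Since $\sigma\bs c=\sigma Q\bs e+\bs B^\top(\tilde{\bs x}-\bar{\bs x})$, we obtain
\begin{equation}\label{eq:c}
\sigma\bs c_w=-\bs U\bar{\bs x},\qquad\bs A\bar{\bs x}+\sigma\bs c_z=\bs\xi-\sigma\Lambda\bar{\bs z}=\big(\prox_{\sigma\lambda_A^if_i}(\xi_i)\big)_{i=1}^N.
\end{equation}
The vector $\bar{\bs z}$ is a subgradient of $f$ at the last point, which proves the inclusion. Next, $M_\theta(\bs d,\bs e)=(\theta\bs a,\bs c)$, and substituting $\bs d=\bs a+\bs B\bs e$ gives~\eqref{eq:delta}. This identity holds for arbitrary $(\bs d,\bs e)$, so $M_\theta\succeq0$. It also gives the bound on $\bs a$. Finally, for every $\bs y'$,
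\[
\ip{\bs c}{\bs y'}=\ip{M_\theta(\bs d,\bs e)}{(\bs0,\bs y')}\le\delta\|\bs y'\|_Q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:energy}]
Apply the monotonicity of $\mc K$ to the iterates $j$ and $j+1$, and divide by $\sigma q^j$. Since $\bs x^{[j+1]}-\bs x^{[j]}=-\sigma q^{j+1}\bs d_{j+1}$,
\[
-q\ip{\bs a_{j+1}-\bs a_j}{\bs d_{j+1}}+\ip{q\bs c_{j+1}-\bs c_j}{\bs y^{[j+1]}-\bs y^{[j]}}\ge0.
\]
From $\bs e_{j+1}=q\bs y^{[j]}-\bs y^{[j+1]}$ we have
\[
q(\bs y^{[j+1]}-\bs y^{[j]})=-\bs e_{j+1}-(1-q)\bs y^{[j+1]},\qquad
\bs y^{[j+1]}-\bs y^{[j]}=-\bs e_{j+1}-(1-q)\bs y^{[j]}.
\]
Use the first identity against $\bs c_{j+1}$ and the second against $\bs c_j$. By~\eqref{eq:delta},
\[
\delta_{j+1}^2+(1-q)\ip{\bs c_{j+1}}{\bs y^{[j+1]}}\le S_j+(1-q)\ip{\bs c_j}{\bs y^{[j]}},
\]
where $S_j:=q\ip{\bs a_j}{\bs d_{j+1}}+\ip{\bs c_j}{\bs e_{j+1}}$. It remains to show that $S_j\le\frac12(\delta_j^2+\delta_{j+1}^2)$. For $j\ge1$ this holds because $S_j$ is the $M_q$-inner product of $(\bs d_j,\bs e_j)$ and $(\bs d_{j+1},\bs e_{j+1})$. Step $0$ has $\theta=1$, so $\bs c_0=T\bs e_0-\bs B^\top\bs a_0$, and
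\begin{align*}
S_0&=q\ip{\bs a_0}{\bs a_1}-(1-q)\ip{\bs a_0}{\bs B\bs e_1}+\ip{T\bs e_0}{\bs e_1}\\
&\le\tfrac12\big(\|\bs a_0\|^2+\|\bs e_0\|_T^2\big)+\tfrac12\big(q\|\bs a_1\|^2+\|\bs e_1\|_T^2+(1-q)\|\bs B\bs e_1\|^2\big)=\tfrac12(\delta_0^2+\delta_1^2).\qedhere
\end{align*}
\end{proof}

The first lemma restates the known estimate for dHPR~\cite{sun,dhpr} in the seminorm $|\bs u|:=\|(\bs x/\sigma,\bs y)\|_{M_1}$. Note that $|\bs u|\le\|\bs x\|/\sigma+\|\bs y\|_Q$.

\begin{lemma}\label{lem:halpern}
The $k$-th step of Phase I satisfies $\delta\le|\bs u^*|/k$ and $\|\bar{\bs x}^k-\bs1\otimes x^*\|\le\sigma|\bs u^*|$.
\end{lemma}

\begin{proof}
By Proposition~\ref{pro:step} and the monotonicity of $\mc K$, the map $\mc P_{\sigma,1}$ is firmly nonexpansive in $|\cdot|$. By~\eqref{eq:step} it fixes $\bs u^*$. Hence $\mc H:=2\mc P_{\sigma,1}-I$ induces a nonexpansive map on the quotient by the kernel of $|\cdot|$. Lieder's theorem~\cite{lieder} states that, for a nonexpansive map $\mc H$ of a Hilbert space with fixed point $\bs u^*$, the iteration $\bs u^k=\frac1{k+1}\bs u^0+\frac k{k+1}\mc H\bs u^{k-1}$ satisfies
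\[
|\bs u^k-\mc H\bs u^k|\le\frac{2|\bs u^0-\bs u^*|}{k+1}.
\]
Since $\delta=\frac12|\bs u^{k-1}-\mc H\bs u^{k-1}|$, the first bound follows. Induction gives $|\bs u^{k-1}-\bs u^*|\le|\bs u^*|$. The second bound then follows from the nonexpansiveness of $\prox_{\sigma r}$ and the inequality $\|\bs x-\sigma\bs B\bs y\|\le\sigma|\bs u|$.
\end{proof}

The second lemma passes from the lifted residual to the centralized one. Under Assumption~\ref{ass:lip}, put $\Gamma:=G/\sqrt N$ and $D:=\sqrt{2\chi}\,\Gamma$. Any subgradients $\bs v$ of $r$ and $\bs z$ of $f$ satisfy
\begin{equation}\label{eq:gamma}
\|\bs v\|+\|\bs A^\top\bs z\|\le\|\bs v\|+\|\bs z\|_\Lambda\le\Gamma.
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $(\bs a,\bs b)\in\mc K(\bs x,\bs y)$ with $\bs w\in\ran\bs U$, and let $\beta:=\|\bs b\|_{Q^{-1}}$. Then
\begin{equation}\label{eq:cons}
\|\bs x-\bs1\otimes x_\av\|\le\sqrt\chi\,\beta,\qquad\|\bs b_z\|_{\Lambda^{-1}}\le\sqrt2\,\beta.
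\end{equation}
Under Assumption~\ref{ass:lip}, we also have
\begin{equation}\label{eq:transfer}
\|\bs y\|_Q\le D+\sqrt{2\chi}\,\|\bs a\|,\qquad\rho_\tau(x_\av)\le\sqrt N\|\bs a\|+2\sqrt{D\beta/\tau}.
\end{equation}
\end{lemma}

\begin{proof}
For all $\bs w'$ and $\bs z'$, we have $\|(\bs0,\bs w')\|_Q^2=\lambda_U\|\bs w'\|^2$ and $\|(\bs z',\bs0)\|_Q^2\le2\|\bs z'\|_\Lambda^2$. Testing $\bs b$ against these vectors gives $\|\bs U\bs x\|\le\sqrt{\lambda_U}\beta$ and the bound on $\bs b_z$. On $\ran\bs U$ we have $\lambda_U\|\cdot\|^2\le\chi\|\bs U\cdot\|^2$, and~\eqref{eq:cons} follows.

With $\bs v$ as in~\eqref{eq:incl},
\[
\bs U(\bs w+\bs U\bs A^\top\bs z/\lambda_U)=\bs a-\bs v-(I-\bs U^2/\lambda_U)\bs A^\top\bs z.
\]
The right side has norm at most $\|\bs a\|+\Gamma$. Thus $\|\bs y\|_Q^2\le\Gamma^2+\chi(\|\bs a\|+\Gamma)^2\le2\chi(\|\bs a\|+\Gamma)^2$.

Finally, let $x':=\prox_{\tau F}(x_\av)$ and $\zeta:=(x_\av-x')/\tau\in\partial F(x')$. Write $\zeta=\sum_i(v_i'+A_i^\top z_i')$ with $v_i'\in\partial r_i(x')$ and $z_i'\in\partial f_i(A_ix')$. The monotonicity of $\partial r$ and $\partial f$ gives
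\[
0\le\ip{\bs v-\bs v'+\bs A^\top(\bs z-\bs z')}{\bs x-\bs1\otimes x'}+\ip{\bs z-\bs z'}{\bs b_z}.
\]
Substitute $\bs x-\bs1\otimes x'=\bs1\otimes\tau\zeta+(\bs x-\bs1\otimes x_\av)$, and use~\eqref{eq:gamma} and~\eqref{eq:cons}:
\[
0\le\tau\Big\langle\sum_ia_i-\zeta,\ \zeta\Big\rangle+2\Gamma(\sqrt\chi+\sqrt2)\beta.
\]
Hence $\|\zeta\|^2\le\sqrt N\|\bs a\|\|\zeta\|+4D\beta/\tau$, which implies the last bound.
\end{proof}

We can now prove the two upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Delta:=D/n$ and note that $\sigma=\sqrt NR/D$. Lemma~\ref{lem:transfer} gives $\|\bs y^*\|_Q\le D$, so $|\bs u^*|\le2D$. By Lemma~\ref{lem:halpern}, $\delta_0\le2\Delta$.

Since $n\ge16\sqrt\chi$ and $q\ge15/16$, Proposition~\ref{pro:step} and~\eqref{eq:transfer} give
\[
(1-q)\|\bs y^{[j]}\|_Q\le\Delta+\frac{\sqrt{2\chi}}{n\sqrt q}\,\delta_j\le\Delta+\frac{\delta_j}{10}.
\]
Therefore $|\Phi_j-\delta_j^2|\le2\Delta\delta_j+\delta_j^2/5$. By Proposition~\ref{pro:energy},
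\[
\tfrac45\delta_j^2-2\Delta\delta_j\le\Phi_j\le\Phi_0\le\tfrac65\delta_0^2+2\Delta\delta_0\le\tfrac{44}5\Delta^2.
\]
This forces $\delta_j\le5\Delta$ for all $j$. As $\sqrt N\Delta\le\sqrt2\,\epsilon/16$, we obtain $\sqrt N\delta_j/\sqrt q\le\epsilon/2$. Consequently,
\[
\sqrt N\|\bs a_j\|\le\frac\epsilon2,\qquad\|\sigma q^j\bs c_j\|_{Q^{-1}}\le\frac{q^jR\epsilon}{2D}.
\]
Lemma~\ref{lem:transfer} now gives~\eqref{eq:main}. The step count follows from $q^j\le e^{-j/n}$.

For the limit, put $\bs v^{[j]}:=\bs a_j-\bs B\bs y^{[j]}\in\partial r(\bs x^{[j]})$. Then $\bs d_{j+1}=\bs v^{[j+1]}+q\bs B\bs y^{[j]}$. Averaging over the agents removes the term in $\ran\bs U$, so~\eqref{eq:gamma} yields
\[
\|x_\av^{[j+1]}-x_\av^{[j]}\|\le\sigma q^{j+1}G/N.
\]
The averages therefore converge to some $x^\infty$, with $\|x_\av^{[j]}-x^\infty\|\le q^jnR/\sqrt{2\chi}\le13q^jGR/\epsilon$. By~\eqref{eq:main}, all local copies have the same limit. The sequence $(\bs v^{[j]},\bs z^{[j]})$ is bounded and $\sigma q^j\bs c_j\to\bs0$. Passing to a subsequence in~\eqref{eq:incl} gives $v_i\in\partial r_i(x^\infty)$ and $z_i\in\partial f_i(A_ix^\infty)$ with $\|\sum_i(v_i+A_i^\top z_i)\|\le\epsilon/2$.
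\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Replace each $r_i$ and $f_i$ by the supremum of its supporting affine functions at points of the stated ball. The new functions agree with the old ones on these balls. The new objective $\tilde F$ equals $F$ on $\{\|x\|\le13\sqrt NR\}$, so it is minimized at $x^*$, and the new problem satisfies Assumption~\ref{ass:lip}. Run the algorithm on the new problem and write $\tilde\rho_\tau$ for its residual.

Convexity along rays from $x^*$ gives $\tilde F(x)-\tilde F(x^*)\ge\epsilon_0\|x-x^*\|$ for $\|x\|\ge R$. At such points every subgradient has norm at least $\epsilon_0$. Hence $\tilde\rho_\tau(x)\le\epsilon$ implies $\|\prox_{\tau\tilde F}(x)\|<R$, and then
\begin{equation}\label{eq:loc}
\rho_\tau(x)=\tilde\rho_\tau(x),\qquad\|x\|\le R+\tau\epsilon.
\end{equation}
Taking $\tau=8R/\epsilon$ in~\eqref{eq:main} gives $\|x_\av^{[j]}\|\le9R$, and so $\|x_i^{[j]}\|\le10\sqrt NR$ for all $j$. In Phase~I, Lemma~\ref{lem:halpern} gives $\|\bar x_i^k\|\le R+2\sigma D\le3\sqrt NR$.

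In both phases $\beta\le2\sigma D=2\sqrt NR$. By~\eqref{eq:c} and~\eqref{eq:cons}, each output of a proximal map of the new $f_i$ has norm at most $(10+2\sqrt2)\sqrt{N\lambda_A^i}\,R$. Thus every proximal output lies in the interior of the ball where the old and new functions agree, and it is also the proximal output for the old function. By induction the two runs coincide. Theorem~\ref{thm:main} and~\eqref{eq:loc} complete the proof.
\end{proof}

\section{Proofs for the Hard Instances}

\begin{proof}[Proof of Theorem~\ref{thm:dhpr}]
By Lemma~\ref{lem:halpern} and~\eqref{eq:cons}, the inclusion~\eqref{eq:incl} holds at $\bar{\bs u}^k$, with $\bs a$, $\bs b$ and the consensus error all $O(1/k)$. Also, $\bar{\bs x}^k$ is bounded.

(a) The proof of the second bound in~\eqref{eq:transfer} uses~\eqref{eq:gamma} only for subgradients at $\bar x_i^k$, $A_i\bar x_i^k+b_{z,i}$, $x'=\prox_F(\bar x_\av^k)$ and $A_ix'$. These points stay bounded, so that bound holds with some finite $D$ independent of $k$.

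(b) Smoothness gives $\sum_iv_i=-\nabla F_0(\bar x_\av^k)+O(1/k)$. Let $x':=\prox_{\sum_ir_i}(\bar x_\av^k+\sum_iv_i)$, so that $x'-\bar x_\av^k=\sum_i(v_i-v_i')$ with $v_i'\in\partial r_i(x')$. Suppose some coordinate of $x'$ exceeds that coordinate of every $\bar x_i^k$. In this coordinate the left side is positive, while the right side is nonpositive by separability and monotonicity. This is impossible, and so is the symmetric case. Hence $\|x'-\bar x_\av^k\|\le\|\bar{\bs x}^k-\bs1\otimes\bar x_\av^k\|=O(1/k)$. Nonexpansiveness of the proximal map gives the claim.

(c) Since $h=(1,0)+(1,\frac12)\in\partial r_1(0)+\partial r_2(0)$, we have $\prox_{r_1+r_2}(h)=0$, and so $\rho_\re(x)=\|x\|$. By~\eqref{eq:equiv} and the $O(1/k)$ consensus error, it suffices to find the order of $\|X\|$, where we write
\[
X:=\bar x_1^k,\qquad Y:=\bar x_2^k,\qquad\omega:=v_1\in\partial r_1(X),\qquad\pi:=v_2\in\partial r_2(Y).
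\]
Subscripts on these four vectors denote coordinates. Let $\nu:=\alpha/(\alpha-1)\ge2$ and $t_k:=\omega_2$. Below, $k$ is large and $C$ denotes constants independent of $k$.

\emph{Step 1: the size of $X$ in terms of $t_k$.} The inclusion~\eqref{eq:incl} gives
\begin{equation}\label{eq:exkkt}
X-Y=O(1/k),\qquad X+\omega+\pi=h+O(1/k).
\end{equation}
We have $\|\pi\|_\infty\le1$ and $\|\omega\|_\nu\le1$, with $\|\omega\|_\nu=1$ if $X\ne0$. Equality in H\"older's inequality gives
\begin{equation}\label{eq:holder}
X_l=\|X\|_\alpha\operatorname{sign}(\omega_l)|\omega_l|^{\nu-1},\qquad l=1,2.
\end{equation}
By~(a), $X\to0$. Hence $\omega_1\to1$, $t_k\to0$ and $\pi_2\to\frac12$. It follows that $Y_2=0$, $X_2=O(1/k)$ and $X_1\ge\|X\|_\alpha/2$.

Since $|t_k|^\nu\le1-\omega_1^\nu\le\nu(1-\omega_1)$, the first coordinate of~\eqref{eq:exkkt} gives $X_1\ge|t_k|^\nu/\nu-C/k$. If $X=0$ or $Y_1\le0$, then $X_1\le C/k$. Otherwise $\pi_1=1$ and $1-\omega_1\le1-\omega_1^\nu=|t_k|^\nu$, so $X_1\le|t_k|^\nu+C/k$. In all cases,
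\begin{equation}\label{eq:size}
|t_k|^\nu/\nu-C/k\le\|X\|_\alpha\le2|t_k|^\nu+C/k.
\end{equation}

\emph{Step 2: a recursion for $t_k$.} Here $\lambda_U=1$ and $\bs U$ is an orthogonal projection. Define $\mc L(\bs u):=\bs U(\sigma\bs B\bs y-\bs x)$. Because $\bs e_w\in\ran\bs U$, equations~\eqref{eq:res} and~\eqref{eq:c} give $\mc L(\bs u^{k-1}-\bar{\bs u}^k)=\sigma\bs c_w=-\bs U\bar{\bs x}^k$. The Halpern update reads $(k+1)\bs u^k=k\bs u^{k-1}-2k(\bs u^{k-1}-\bar{\bs u}^k)$. Therefore
\[
(k+1)\mc L(\bs u^k)=k\mc L(\bs u^{k-1})+2k\bs U\bar{\bs x}^k,\qquad
\mc L(\bs u^{k-1})=\bs U\big(\sigma(\bs a-\bs v)-2\bar{\bs x}^k\big).
\]
Let $\ell_k$ be the second coordinate of the first block of $\mc L(\bs u^{k-1})$, minus that of its second block. The second identity and~\eqref{eq:exkkt} give $\ell_k=\sigma(\pi_2-t_k)+O(1/k)=\sigma(\frac12-2t_k)+O(1/k)$. Using the first identity as well, we see that $\psi_k:=k(\sigma/2-\ell_k)$ satisfies
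\begin{equation}\label{eq:psi}
\psi_k=2\sigma kt_k+O(1),\qquad\psi_{k+1}-\psi_k=\sigma/2-2kX_2=O(1).
\end{equation}

\emph{Step 3: the order of $t_k$.} Put $\mu:=1/(2\nu-1)$ and fix a small $\eta>0$. If $t_k\le\eta k^{-\mu}$, then~\eqref{eq:holder} and~\eqref{eq:size} give
\[
kX_2\le2\eta^{2\nu-1}+C\eta^{\nu-1}\le\sigma/8.
\]
(If $t_k\le0$, then $X_2\le0$.) Let $\psi_k':=\psi_k-\sigma\eta k^{1-\mu}$. Whenever $\psi_k'\le0$, \eqref{eq:psi} gives $t_k\le\eta k^{-\mu}$, and so $\psi_{k+1}'-\psi_k'\ge\sigma/4-o(1)\ge0$. The increments of $\psi_k'$ are bounded, so $\psi_k'$ is bounded below. Hence $t_k\ge\frac12\eta k^{-\mu}-O(1/k)$.

Since $\nu\mu<1$, \eqref{eq:size} now gives $\|X\|=\Theta(t_k^\nu)$. By~\eqref{eq:holder}, $X_2=\Theta(t_k^{2\nu-1})$, and $X_2=O(1/k)$ forces $t_k=O(k^{-\mu})$. We conclude that $\|X\|=\Theta(k^{-\nu\mu})$, where $\nu\mu=\alpha/(\alpha+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
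\emph{The instance.} The path Laplacian has eigenvalues $4\sin^2(\pi l/(2N))$ for $0\le l<N$, so $\sqrt\chi\le N$. Let $I_1$ and $I_2$ be the first and the last $N_0:=\lceil N/4\rceil$ agents. Their distance is $\ell=N-2N_0+1\ge N/4$.

Put $\kappa:=1-8\epsilon/G\ge3/4$, and choose $p\ge2$ with $R\kappa^p\le\tau\epsilon$. Let $x^*$ be the positive multiple of $(1,\kappa,\dots,\kappa^{p-1})$ of norm $R$. Let $P\in\R^{p\times p}$ have $1$ on the diagonal, $-\kappa$ on the subdiagonal and zeros elsewhere. Only the first entry of $Px^*$ is nonzero. Let $P_1$ and $P_2$ consist of the odd and the even rows of $P$. Define
\[
r_i(x):=\frac{G}{4N_0}\|P_o(x-x^*)\|\quad\text{for }i\in I_o,\ o=1,2,
\]
and $r_i:=0$ for the other agents. The rows of $P_o$ have disjoint supports, so $\|P_o\|\le\sqrt2$. Thus $(N\sum_i(L_i^r)^2)^{1/2}\le\frac G2\sqrt{N/N_0}\le G$, and Assumption~\ref{ass:lip} holds. Moreover, $F(x^*)=0$ and
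\[
F(x)\ge\tfrac G4\|P(x-x^*)\|\ge\tfrac G4(1-\kappa)\|x-x^*\|=2\epsilon\|x-x^*\|.
\]
Every subgradient at a point other than $x^*$ therefore has norm at least $2\epsilon$. So $\rho_\tau(x)\le\epsilon$ implies $\prox_{\tau F}(x)=x^*$ and $\|x-x^*\|\le\tau\epsilon$.

\emph{Propagation.} Let $E_t$ be the space of vectors supported on the first $t$ coordinates, with $E_0=\{0\}$. Put $J_t:=I_1$ for even $t$ and $J_t:=I_2$ for odd $t$. If $i\notin J_t$, then $r_i$ is invariant under the reflection that changes the sign of all coordinates beyond $t$. Proximal points and least-norm subgradients are unique, so a local step of agent $i$ then maps $E_t$ into $E_t$.

We claim that if $V_i\not\subseteq E_t$ at a time when $k$ rounds have been completed, then $k\ge t\ell+\dist(i,J_t)$. Trace this event back along the communications to a local step in which some $V_{i'}$ ceased to lie in $E_t$. Then $i'\in J_t$, and the step occurred after $k'\le k-\dist(i,J_t)$ rounds. This proves the claim for $t=0$. For $t\ge1$, we have $i'\notin J_{t-1}$, so $V_{i'}\not\subseteq E_{t-1}$ already before that step. Induction gives $k'\ge(t-1)\ell+\ell$, as required.

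\emph{Conclusion.} After $k$ rounds, the output $x$ lies in $E_t$ with $t=\lfloor k/\ell\rfloor+1$. Hence $\|x-x^*\|^2\ge R^2(\kappa^{2t}-\kappa^{2p})$. If $\rho_\tau(x)\le\epsilon$, it follows that $R\kappa^t\le2\tau\epsilon$. Since $\ln(1/\kappa)\le16\epsilon/G$,
\[
t\ge\frac{G}{16\epsilon}\ln\frac R{2\tau\epsilon}\ge2.
\]
Therefore $k\ge\ell(t-1)\ge Nt/8\ge\sqrt\chi\,t/8$, which is the stated bound.
\end{proof}

\end{document}
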